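# A Sharp Threshold at Error Probability 1/2 for Diffusion LMS on Regular Networks with Errors Correlated Across Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how much the spatial correlation of transmission errors can raise the steady-state mean-square deviation (MSD) of diffusion LMS. We consider $N$ identical nodes on a connected regular network, each averaging the estimates it receives. Errors have probability $p$ and are independent over time and across the incoming links of each node, but their dependence across receivers is arbitrary. In the limit of small step-sizes, the worst case has a threshold at $p=1/2$. For $p<1/2$, errors multiply the MSD by at most $(1-p)/(1-2p)$, and the worst case over all regular networks is within a factor $3/2$ of this bound. For every $p\in(1/2,1)$, there are arbitrarily large networks, of a degree depending only on $p$, on which correlated errors multiply the MSD by a positive power of $N$.

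We also bound every local MSD for sufficiently small fixed step-sizes, when the mean combining matrix is reversible and a locally computable index is below one. Finally, with identical nodes, symmetric weights and symmetric error probabilities, moving the weight of each lost packet to the receiver's own estimate limits the small-step penalty to a factor of two under any spatial correlation.

## I. Introduction

Wireless sensor networks use diffusion algorithms to estimate a common parameter without a fusion center [2], [3]. Each node combines the estimates of its neighbors and then adapts to its own data. With identical nodes, symmetric weights and small step-sizes, this divides the steady-state MSD by the number of nodes $N$.

Ghazanfari-Rad and Labeau [1] analyzed diffusion LMS when packets are lost and each node renormalizes its weights over the packets that arrive. Their MSD expression allows any joint law of the errors. Their models of sleeping nodes and of collisions, however, specify only the error probability of each link. Both mechanisms affect several receivers at once, and a node cannot observe this dependence from its own receptions. It is therefore natural to ask how much of the $N$-fold gain is guaranteed by the statistics that the nodes can observe.

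Previous work does not settle this. Zhao and Sayed [4] express the small-step MSD of a fixed network through a Perron vector of dimension $N^2$, and a similar formula is known for consensus [5]. Packet drops in consensus are studied in [6]. The effect of correlated failures on the speed of agreement is studied in [9]–[11].

The closest results are those of Frasca and Hendrickx [7]. For averaging that preserves the average in expectation, they obtain an error of order $1/N$ when simultaneous updates are few or uncorrelated, and in [8] they extend this to models of packet loss and interference. For arbitrarily correlated simultaneous updates, the bound in [7] does not decay with $N$, and the role of correlation is proposed there for further work.

Our main contribution is to find the error probability up to which no correlation across receivers can destroy the gain on regular networks. It is exactly $1/2$. The upper bounds use Thomson's principle for flows [12], in the manner of variance estimates for reversible Markov chains [13]. The lower bounds use a hierarchical network in which each level passes its fluctuations on to the next. There we retain selected terms of an expansion in the errors, an idea familiar from stochastic flows [14].

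Section II formulates the problem and derives the upper bounds. Section III constructs the unfavorable networks. Section IV treats a combining policy that has no threshold, and Section V concludes.

## II. Analysis of Diffusion LMS under Spatially Correlated Errors

### A. Problem Formulation

Node $k$ estimates $\boldsymbol w^o\in\mathbb R^M$ by the combine-then-adapt recursion

$$
\boldsymbol\phi_{k,t}=\sum_l a_{kl,t}\boldsymbol w_{l,t},\qquad
\boldsymbol w_{k,t+1}=\boldsymbol\phi_{k,t}+\mu_k\boldsymbol u_{k,t}\big(v_{k,t}+\boldsymbol u_{k,t}^T(\boldsymbol w^o-\boldsymbol\phi_{k,t})\big).\tag{1}
$$

The regressors are zero-mean, jointly Gaussian and i.i.d. in time, with $E[\boldsymbol u_k\boldsymbol u_l^T]=\rho_{kl}\sigma_{u_k}\sigma_{u_l}I_M$. The noises have zero mean and variances $\sigma_{v_k}^2>0$. They are independent across nodes and time, and independent of the regressors. We assume a common normalized step-size $\mu_k\sigma_{u_k}^2=\epsilon$ with $0<\epsilon<2/(M+2)$.

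The matrices $A_t=[a_{kl,t}]$ are i.i.d. copies of a random matrix $A$, independent of the data. The matrix $A$ is nonnegative, its rows sum to one, and its diagonal is positive. Its mean $\bar A=[\bar a_{kl}]$ is irreducible, and we write $\tilde A=A-\bar A$. The rows of $A$ may depend on each other in any way.

Let $G_{kl}$ be the steady-state value of $E[(\boldsymbol w_k-\boldsymbol w^o)^T(\boldsymbol w_l-\boldsymbol w^o)]$. Then $\mathrm{MSD}_k=G_{kk}$, and the global MSD is $\operatorname{tr}G/N$. Gaussian moment factoring gives, as in [1],

$$
G=\operatorname{diag}(c_{v_k})+\eta\circ E[AGA^T],\qquad \eta=\lambda\mathbf 1\mathbf 1^T+\nu\mathcal R,\tag{2}
$$

where $\circ$ is the entrywise product, $\mathcal R=[\rho_{kl}^2]$, and

$$
c_{v_k}=M\mu_k^2\sigma_{u_k}^2\sigma_{v_k}^2,\quad \lambda=(1-\epsilon)^2,\quad \nu=(M+1)\epsilon^2,\quad \eta_0=\lambda+\nu,\quad \omega=\frac{\nu}{1-\lambda}.
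$$

The step-size condition gives $\eta_0<1$ and $\omega<1$. Moreover, $\omega\to0$ as $\epsilon\to0$. We write $\preceq$ for the positive semidefinite order. Entrywise multiplication by $\mathcal R$ or $\eta$ preserves this order, by the Schur product theorem.

Suppose that the nodes are identical and $\bar A$ is symmetric. Let $\mathrm{MSD}^{\rm nc}=c_v/(1-\eta_0)$ be the MSD without cooperation. Appendix A shows that

$$
\Sigma=E[A^T\Sigma A],\qquad \mathbf 1^T\Sigma\mathbf 1=1\tag{3}
$$

has a unique solution, which is positive semidefinite and entrywise nonnegative. It also shows that, with $F=N\operatorname{tr}\Sigma$,

$$
\lim_{\epsilon\to0}\frac{\mathrm{MSD}_k}{\mathrm{MSD}^{\rm nc}}=\frac FN\ \text{ for every }k,\qquad
\frac{\mathrm{MSD}}{\mathrm{MSD}^{\rm nc}}\ge(1-\omega)\frac FN\ \text{ for every }\epsilon.\tag{4}
$$

The limit is a version of the formula in [4]. A deterministic symmetric matrix has $F=1$, so we call $F$ the *penalty* due to errors.

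Let $\mathcal S_{k,t}$ consist of node $k$ and the neighbors it hears at time $t$. The *equal-weight rule* is

$$
a_{kl,t}=1/|\mathcal S_{k,t}|\ \text{ for }l\in\mathcal S_{k,t},\qquad a_{kl,t}=0\ \text{ otherwise}.\tag{5}
$$

Links are bidirectional, but the two directions may fail separately. A network is $d$-regular if every node has $d$ neighbors other than itself. On such a network, with identical nodes and a common error probability, the relative degree, enhanced relative degree and relative variance rules of [1] all reduce to (5).

We call the errors *locally independent with probability $p$* if, at each node, the incoming transmissions fail independently with probability $p<1$. We write $q=1-p$. One example is that of nodes which independently skip their broadcasts. If the receivers are also independent of each other, then [7, Theorems 1 and 5(b)] give $F\le d+1$ on connected $d$-regular networks, for every $p$.

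### B. Mean-Square Analysis

Here the nodes need not be identical. Assume that $\bar A$ is reversible, that is, $\pi_k\bar a_{kl}=\pi_l\bar a_{lk}$ for a positive probability vector $\pi$. Define

$$
\kappa=\max_k\sum_{l:\,\bar a_{kl}>0}\frac{\operatorname{Var}(a_{kl})}{\bar a_{kl}}.\tag{6}
$$

Each sum in (6) depends only on what one node observes.

Put $\Delta=\operatorname{diag}(1/\pi_k)$ and $K=\sum_{t\ge0}\lambda^t\bar A^t\Delta(\bar A^T)^t$. By reversibility, $K=(I-\lambda\bar A^2)^{-1}\Delta$ and $K^{-1}=\Delta^{-1}-\lambda\bar A^T\Delta^{-1}\bar A$. Hence every vector $f$ satisfies

$$
f^TK^{-1}f\ge\sum_{k,l}\pi_k\bar a_{kl}\big(f_l-(\bar Af)_k\big)^2 .
$$

The rows of $\tilde A$ sum to zero, so $z^T\tilde Af=\sum_{k,l}z_k\tilde a_{kl}(f_l-(\bar Af)_k)$ for every $z$. The Cauchy–Schwarz inequality gives, for each realization of the errors,

$$
z^T\tilde AK\tilde A^Tz=\sup_{f\ne0}\frac{(z^T\tilde Af)^2}{f^TK^{-1}f}\le\sum_k\frac{z_k^2}{\pi_k}\sum_{l:\,\bar a_{kl}>0}\frac{\tilde a_{kl}^2}{\bar a_{kl}} .
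$$

No product of two different rows appears on the right. Taking expectations, we obtain for every $\lambda\in[0,1)$

$$
E[\tilde AK\tilde A^T]\preceq\kappa\Delta.\tag{7}
$$

To use this in (2), define the order-preserving maps $\mathcal TX=\eta\circ(\bar AX\bar A^T)$ and $\mathcal VX=\eta\circ E[\tilde AX\tilde A^T]$. Let $H=\sum_{t\ge0}\mathcal T^t\Delta$. Since $\bar A\Delta\bar A^T\preceq\Delta$, we have $\mathcal T\Delta\preceq\eta_0\Delta$ and $H\preceq\Delta/(1-\eta_0)$. Therefore

$$
H=\Delta+\nu\mathcal R\circ(\bar AH\bar A^T)+\lambda\bar AH\bar A^T\preceq\frac{\Delta}{1-\omega}+\lambda\bar AH\bar A^T .
$$

Iterating gives $H\preceq K/(1-\omega)$. By (7), the map $\mathcal U=(I-\mathcal T)^{-1}\mathcal V$ then satisfies $\mathcal UH\preceq\frac{\kappa}{1-\omega}H$.

Let $\bar G$ solve (2) with $A$ replaced by $\bar A$. Then $G=\bar G+\mathcal UG$. Also $c_-H\preceq\bar G\preceq c_+H$, where $c_-$ and $c_+$ are the smallest and largest of the numbers $\pi_kc_{v_k}$. If $\kappa+\omega<1$, it follows that $G=\sum_{j\ge0}\mathcal U^j\bar G$. Summing the geometric series proves the following.

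**Result 1.** *If $\bar A$ is reversible and $\kappa+\omega<1$, then under any dependence among the rows of $A$,*

$$
\bar G\preceq G\preceq\Big(1+\frac{c_+}{c_-}\cdot\frac{\kappa}{1-\omega-\kappa}\Big)\bar G.\tag{8}
$$

*In particular, (8) bounds every local MSD. For identical nodes, symmetric $\bar A$ and $\kappa<1$, it gives $F\le1/(1-\kappa)$.*

### C. A Second Bound for Small Step-Sizes

Let the nodes be identical and $\bar A$ symmetric. A second bound follows from the nonnegativity of the weights. Define

$$
\chi_k=\sum_{l\ne k}\frac{E[a_{kl}^2]}{\bar a_{kl}},\qquad\chi=\max_k\chi_k,
$$

where sums in this subsection omit pairs with $\bar a_{kl}=0$.

Let $K_0$ be the pseudoinverse of $I-\bar A$. Then $K_0-\bar AK_0\bar A=I+\bar A-\frac2N\mathbf 1\mathbf 1^T$, and (3) yields

$$
\operatorname{tr}\big(\Sigma(I+\bar A)\big)-2/N=\operatorname{tr}\big(\Sigma\,E[\tilde AK_0\tilde A^T]\big).\tag{9}
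$$

Summing over unordered pairs, we have

$$
z^T\tilde Af=\sum_{\{k,l\}}(z_k\tilde a_{kl}-z_l\tilde a_{lk})(f_l-f_k),\qquad f^T(I-\bar A)f=\sum_{\{k,l\}}\bar a_{kl}(f_l-f_k)^2 .
$$

Cauchy–Schwarz now gives $z^T\tilde AK_0\tilde A^Tz\le\sum_{\{k,l\}}(z_k\tilde a_{kl}-z_l\tilde a_{lk})^2/\bar a_{kl}$. Since $\Sigma\succeq0$, the right side of (9) is at most

$$
\sum_k\sum_{l\ne k}\frac{\Sigma_{kk}\operatorname{Var}(a_{kl})-\Sigma_{kl}\operatorname{Cov}(a_{kl},a_{lk})}{\bar a_{kl}}
\le\sum_k(\chi_k-1)\Sigma_{kk}+\operatorname{tr}(\Sigma\bar A).
$$

The last step uses $\Sigma_{kl}\ge0$ and $-\operatorname{Cov}(a_{kl},a_{lk})\le\bar a_{kl}^2$. Thus $\sum_k(2-\chi_k)\Sigma_{kk}\le2/N$.

**Result 2.** *For identical nodes, symmetric $\bar A$ and $\chi<2$, we have $F\le2/(2-\chi)$ under any dependence among the rows of $A$.*

### D. Error Probabilities up to One Half

Apply (5) on a $d$-regular network with locally independent errors. Put $\alpha_s=E[|\mathcal S_{k,t}|^{-s}]$. The binomial law gives

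$$
\alpha_1=\frac{1-p^{d+1}}{q(d+1)},\qquad \bar a:=\bar a_{kl}=\frac{1-\alpha_1}{d}\ \text{ on every link}.\tag{10}
$$

Thus $\bar A$ is symmetric, and

$$
\chi=\frac{d(\alpha_1-\alpha_2)}{1-\alpha_1},\qquad 1+\kappa=\chi+\frac{\alpha_2}{\alpha_1}.
$$

Both expressions are nonincreasing in $\alpha_2$, the second because $\alpha_1\ge1/(d+1)$. Using $\alpha_2\ge\alpha_1^2$, we find

$$
\chi\le d\alpha_1\le\frac{d}{q(d+1)},\qquad \kappa\le(d+1)\alpha_1-1\le\frac pq .
$$

Results 1 and 2 therefore give the following.

**Result 3.** *Let identical nodes use (5) on a connected $d$-regular network, with locally independent errors of probability $p$. Under any dependence across receivers,*

$$
F\le\frac{1-p}{1-2p}\ \text{ if }p<\tfrac12,\qquad F\le d+1\ \text{ if }p\le\tfrac12.\tag{11}
$$

For example, the penalty is at most $0.52$ dB at $p=0.1$, for every size and degree.

## III. Modeling Worst-Case Transmission Errors

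We now show that the value $1/2$ in (11) cannot be raised. The idea is as follows. A slowly mixing lattice holds a fraction $\zeta$ of the nodes and connects many faster subnetworks. Correlated errors in the lattice move influence between the subnetworks, which multiplies its mean square by about $1+\zeta/(2q)$ when $p\geq1/2$. The subnetworks hold the remaining fraction $1-\zeta$ of the nodes and are built in the same way. Each level thus contributes a factor $(1-\zeta)(1+\zeta/(2q))$, which exceeds one for small $\zeta$ exactly when $p>1/2$. The rest of this section makes this precise for fixed $p\in(0,1)$.

### A. Network Topology

Choose an integer $m\ge2$, and put $D=m^2$ and $d=D+m+2$. Let $r\ge2$ be a power of two, and let $S\ge r$ be a power of $2^D$. For $j\ge0$ define

$$
\ell_j=S^{j+1},\qquad V_j=\ell_j^D,\qquad s_j=(S\ell_j^2)^{1/D}.
$$

Then $s_j$ is a power of two that divides $\ell_j$. Constants in $O(\cdot)$ depend only on $p,m,r$. The symbol $o(1)$ refers to $S\to\infty$ and is uniform in the level and in the number of levels.

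A *zone* of level $j$ has node set $\mathbb Z_{\ell_j}^D\times\{0,1\}$. For $i=0,\dots,D$, a link of *type $i$* joins $(x,0)$ to $(x+e_i,1)$, where $e_0=0$ and $e_1,\dots,e_D$ are the unit vectors. Each node has one link of each type. The *ports* of the zone are the $V_j/(S\ell_j^2)$ nodes $(x,0)$ whose coordinates are all multiples of $s_j$.

A *cluster* of level $0$ is a zone of level $0$. A cluster $C$ of level $j\ge1$ is built from a zone $Z$ of level $j$ as follows.

1. Cut $Z$ into $S^D$ cubes of side $\ell_{j-1}$. Group them into *blocks* of $r$ consecutive cubes along the first axis.
2. Give $r-1$ cubes of each block their own cluster of level $j-1$, called a *child*.
3. If such a cube has lowest corner $y$, link each port $(x,0)$ of the child's top zone, $x\in[0,\ell_{j-1})^D$, to the node $(y+x,1)$ of $Z$.

A block together with its children is a *unit*. The zone $Z$ occupies the same fraction $\zeta_j=|Z|/|C|$ of every unit. Counting gives $\zeta_0=1$ and $1/\zeta_j=1+(1-1/r)/\zeta_{j-1}$. Hence $\zeta_j$ decreases to $1/r$, and $\zeta_j\le2/3$ for $j\ge1$.

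The network is a cluster of level $n$. Every node has $D+1$ or $D+2$ links, and we add $m+1$ or $m$ loops to make its degree $d$. A loop delivers the node's own estimate and can fail like any other link. The loops are removed in Section III-D.

### B. Error Model

In a zone of side $\ell$, let $h(x)=\min(x,\ell-x)$ for $0\le x<\ell$, extended periodically. Its increment $s(x)=h(x+1)-h(x)$ equals $\pm1$. Put $\tau=\min(p,q)$.

For each zone $Z$ and each $i\in\{1,\dots,D\}$, draw an independent variable $\xi_{Z,i}$. It equals $+1$ and $-1$ with probability $\tau$ each, and $0$ otherwise. Let $l$ be the type-$i$ neighbor of $k\in Z$, and let $\varsigma_k=\pm1$ be the increment of $h(x_i)$ from $k$ to $l$. Node $k$ receives from $l$ exactly when

$$
\xi_{Z,i}=\varsigma_k\quad(\text{if }p\ge\tfrac12),\qquad\qquad \xi_{Z,i}\ne-\varsigma_k\quad(\text{if }p<\tfrac12).
$$

All other transmissions fail independently with probability $p$. The $d$ incoming links of a node use distinct independent variables, so the errors are locally independent.

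Write $P=\bar A$, and let $\mathcal D(f)$ be the sum of $(f_k-f_l)^2$ over all links. Then $f^T(I-P)f=\bar a\,\mathcal D(f)$. By (10), $D\bar a\to1$ as $m\to\infty$.

Define $B_{Z,i}=E[\xi_{Z,i}A]/\sqrt{2\tau}$, whose rows vanish outside $Z$. Let $\Phi_j(X)$ be the sum of $B_{Z,i}^TXB_{Z,i}$ over all zones of level $j$ and all $i$. The variables $\xi_{Z,i}/\sqrt{2\tau}$ are orthonormal and have zero mean. Bessel's inequality therefore gives

$$
\sum_j\Phi_j(X)\preceq E[\tilde A^TX\tilde A]\qquad\text{for }X\succeq0.\tag{12}
$$

We next compute $B_{Z,i}$. When one incoming link changes from failed to working, its conditional mean weight rises by $\bar a/q$. That of each other link falls by $\theta\bar a/q$, for a constant $\theta\ge0$. The node's own weight also falls, so $\theta\le1/(d-1)$. It follows that $B_{Z,i}^T\mathbf 1_Z=c\,b$, where $c=\sqrt{2\tau}\,\bar a/q$ and $b=b_{Z,i}$ is given by

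$$
b^Tf=\sum_x s(x_i)\big[f(x+e_i,1)-f(x,0)\big]-\frac\theta2\sum_{k\in Z}\varsigma_k\sum_{l'}(f_{l'}-f_k).\tag{13}
$$

Here $l'$ runs over the $d-1$ links at $k$ other than its type-$i$ link. Set

$$
\kappa_0=\lim_{m\to\infty}\frac{Dc^2}{4\bar a}=\frac{\min(p,q)}{2q^2}.\tag{14}
$$

### C. Analysis of a Single Level

Let $I_j$ be the coordinate projection onto the union of the clusters of level $j$. Let $\Pi_j$ be the orthogonal projection onto the span of their indicators. Put $t_j=\lceil S^{1/4}\ell_j^2\rceil$.

Two estimates describe level $j$. First, in $t_j$ steps each cluster mixes internally but exchanges little with the rest of the network. Appendix B shows that

$$
\|I_jP^{t_j}-\Pi_j\|=o(1).\tag{15}
$$

Second, the fluctuation created in a zone reaches its children. Fix $0<\kappa_1<\kappa_0$, and take $m$ large in terms of $p$ and $\kappa_1$. Appendix C shows that, for every $r$ and all sufficiently large $S$, every zone $Z$ of level $j\ge1$ satisfies

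$$
Dc^2\sum_{0\le t<t_j}\|\Pi_{j-1}P^tb_{Z,i}\|^2\ge(1-\zeta_j)\kappa_1|Z|,\qquad i=1,\dots,D.\tag{16}
$$

Define $X_n=\mathbf 1\mathbf 1^T$ and, for $j=n,\dots,1$,

$$
Y_j=P^{t_j}X_jP^{t_j},\qquad R_j=\sum_{t<t_j}P^t\Phi_j(Y_j)P^t,\qquad X_{j-1}=Y_j+R_j .
$$

Let $\Psi=N^2\Sigma$, so that $F=\operatorname{tr}\Psi/N$. Iterating (3) gives, for every $t'$,

$$
\Psi=P^{t'}\Psi P^{t'}+\sum_{t<t'}P^tE[\tilde A^T\Psi\tilde A]P^t .
$$

The first term tends to $\mathbf 1\mathbf 1^T$ as $t'\to\infty$, so $X_n\preceq\Psi$. Taking $t'=t_j$ and using (12), we obtain $Y_j\preceq\Psi$ and $X_{j-1}\preceq\Psi$ by induction. Letting $t'\to\infty$ then gives $\mathbf 1\mathbf 1^T+\sum_jR_j\preceq\Psi$. Thus

$$
NF\ge\operatorname{tr}X_j\ \text{ for every }j,\qquad NF\ge N+\sum_{j=1}^n\operatorname{tr}R_j.\tag{17}
$$

Put $\mathsf x_j=\operatorname{tr}(\Pi_jX_j)$ and $\mathsf y_j=\operatorname{tr}X_j$. We claim that

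$$
\begin{aligned}
\operatorname{tr}(\Pi_{j-1}Y_j)&\ge(1-\zeta_j)\mathsf x_j-o(1)\mathsf y_j,\\
\operatorname{tr}(\Pi_{j-1}R_j)&\ge(1-\zeta_j)\kappa_1\zeta_j\mathsf x_j-o(1)\mathsf y_j,\\
\operatorname{tr}R_j&\le d\,\mathsf x_j+o(1)\mathsf y_j .
\end{aligned}\tag{18}
$$

By linearity, it suffices to treat $X_j=ff^T$. The three left sides are then positive semidefinite quadratic forms in $z=I_jP^{t_j}f$. Each is at most $d\|z\|^2$. For the last two, this follows from (12), from (7) with $\lambda\uparrow1$, and from the trivial bound $\kappa\le d$. By (15), we may therefore replace $z$ by $g=\Pi_jf$ at a cost of $o(1)\|f\|^2$. This proves the third line.

The vector $g$ has a constant value $g_C$ on each cluster $C$ of level $j$. Hence $\|\Pi_{j-1}g\|^2=(1-\zeta_j)\|g\|^2$, which proves the first line. If $Z$ is the top zone of $C$, then $B_{Z,i}^Tg=g_C\,c\,b_{Z,i}$. Since $\sum_Cg_C^2|Z|=\zeta_j\|g\|^2$, the second line follows from (16).

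As $\operatorname{tr}Y_j\le\mathsf y_j$, we arrive at

$$
\mathsf x_{j-1}\ge(1-\zeta_j)(1+\kappa_1\zeta_j)\mathsf x_j-o(1)\mathsf y_j,\qquad
\mathsf y_{j-1}\le(1+o(1))\mathsf y_j+d\,\mathsf x_j,\tag{19}
$$

with $\mathsf x_n=\mathsf y_n=N$.

### D. Steady-State Penalty

*The case $p>1/2$.* Here $\kappa_0=1/(2q)>1$. Choose $\kappa_1\in(1,\kappa_0)$, then $m$ as required by (16), and then $r$ with $(1-1/r)(1+\kappa_1/r)>1$. There are $\Lambda>1$ and $j_0$, independent of $S$, such that $(1-\zeta_j)(1+\kappa_1\zeta_j)\ge\Lambda^2$ for $j>j_0$.

Put $C_0=1+(d+1)/(\Lambda-1)$. Fix $S$ so large that the factors $o(1)$ in (19) are at most $\min(1,\Lambda^2-\Lambda)/C_0$. If $j>j_0$ and $\mathsf y_j\le C_0\mathsf x_j$, then

$$
\mathsf x_{j-1}\ge\Lambda\mathsf x_j,\qquad \mathsf y_{j-1}\le(C_0+d+1)\mathsf x_j\le C_0\mathsf x_{j-1}.
$$

Induction and (17) give $F\ge\Lambda^{n-j_0}$. On the other hand, $N\le2rS^{D(n+1)}$. So $F$ grows as a power of $N$ when $n\to\infty$.

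*The case $p\le1/2$.* Here $\kappa_1<\kappa_0\le1$. Fix $n$ and let $S\to\infty$. By (19), $\mathsf y_j\le(d+2)^nN$, so all error terms are $o(N)$. From (17)–(19),

$$
\liminf_{S\to\infty}F\ge1+\sum_{j=1}^n(1-\zeta_j)\kappa_1\zeta_j\prod_{j'=j+1}^n(1-\zeta_{j'})(1+\kappa_1\zeta_{j'}).
$$

Index the sum by $n-j$ and use $\zeta_j\to1/r$. By Fatou's lemma, the lower limit of the right side as $n\to\infty$ is at least $1/(1-(1-1/r)\kappa_1)$. Letting $r\to\infty$ and $\kappa_1\uparrow\kappa_0$ gives

$$
\sup F\ge\frac1{1-\kappa_0}=\frac{2(1-p)^2}{(2-p)(1-2p)},
$$

which is read as $\infty$ at $p=1/2$.

*Removal of the loops.* Take $2m+2$ copies of the network without its loops. Join the copies of each node by a simple regular graph whose degree is that node's number of loops. Such a graph exists because $2m+2$ is even and exceeds $m+1$. Use the same errors in all copies, with the new incoming links taking the place of the loops. The resulting network is simple, connected and $d$-regular, and its errors are locally independent.

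Let $\hat A$ and $\hat\Sigma$ refer to this network, and let $J$ be the zero-one matrix that assigns each copy to its original. Then $\hat AJ=JA$, so uniqueness in (3) gives $\Sigma=J^T\hat\Sigma J$. Hence $\operatorname{tr}\Sigma\le(2m+2)\operatorname{tr}\hat\Sigma$. The penalty does not decrease, and the size grows by a constant factor.

Together with Result 3, this proves our main result.

**Result 4.** *Let identical nodes use (5). Let $F^*(p)$ be the supremum of the penalty over all connected regular networks and all locally independent error laws with probability $p$.*

*(a) For $0<p<1/2$,*

$$
\frac{2(1-p)}{2-p}\cdot\frac{1-p}{1-2p}\le F^*(p)\le\frac{1-p}{1-2p}.
$$

*(b) For $p=1/2$, the penalty is at most $d+1$ at degree $d$, but $F^*(1/2)=\infty$.*

*(c) For every $p\in(1/2,1)$, there are $d$ and $\beta>0$ such that arbitrarily large connected $d$-regular networks admit locally independent errors with $F\ge N^\beta$.*

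In case (c), (4) shows that the global MSD is at least $(1-\omega)N^{\beta-1}\mathrm{MSD}^{\rm nc}$ at every step-size considered here. Making the receivers independent changes no node's reception statistics, yet it lowers the penalty to at most $d+1$. Letting $p\downarrow1/2$ also shows that the thresholds $\kappa=1$ and $\chi=2$ in Results 1 and 2 cannot be raised.

Local independence cannot be dropped from Result 3, even for small $p>0$. Choose $p'\in(\max(p,1/2),1)$ with $p>2p'(1-p')$. At each iteration, use the above error law for $p'$ with probability $p/p'$. Otherwise let all transmissions succeed, and set all $\xi_{Z,i}=0$.

Every link then has error probability $p$ and a common mean weight $\bar a$, with $D\bar a\to1$. After normalizing the variables $\xi_{Z,i}$, each $B_{Z,i}$ is $\sqrt{p/p'}$ times its value for $p'$. The limit in (14) becomes $p/(2p'(1-p'))>1$. The proof of (c) uses no other property of the error law, so again $F\ge N^\beta$ for some $\beta>0$.

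## IV. Performance Improvement

The threshold arises because renormalization gives extra weight to the packets that arrive. Results 1 and 2 show that it disappears under a compensation method already considered for consensus in [6].

Let $[a^o_{kl}]$ be a symmetric, irreducible stochastic matrix with positive diagonal, such as the Metropolis matrix. Node $k$ gives weight $a^o_{kl}$ to each estimate it receives and adds the weights of the lost ones to its own. Let $p_{k,l}<1$ be the error probability from $l$ to $k$. We assume no independence among the links, not even at one receiver.

For this rule, $E[a_{kl}^2]/\bar a_{kl}=a^o_{kl}$ for $l\ne k$. Hence $\chi_k=1-a^o_{kk}$.

The total weight lost at node $k$ lies in $[0,1-a^o_{kk}]$ and has mean $y=\bar a_{kk}-a^o_{kk}$. Its variance is therefore at most $y(1-\bar a_{kk})$. The off-diagonal terms of (6) add up to $y$, so the whole sum is at most $y/\bar a_{kk}$.

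**Result 5.** *For this rule and any joint law of the errors within an iteration,*

$$
\kappa\le\max_k\Big(1-\frac{a^o_{kk}}{\bar a_{kk}}\Big)<1.
$$

*If the nodes are identical and $p_{k,l}=p_{l,k}$, then*

$$
F\le\frac{2}{1+\min_ka^o_{kk}}<2 .
$$

Result 1 also applies to this rule, for small enough $\epsilon$, when $p_{k,l}=p_k$ depends only on the receiver, as in the collision model of [1]. In that case $\bar A$ is reversible with $\pi_k\propto1/(1-p_k)$.

On a $d$-regular network, the weights $a^o_{kl}=1/(d+1)$ agree with (5) whenever no packet is lost. On the networks of Result 4(c), they reduce the penalty from a power of $N$ to less than two. The cost is a smaller mean link weight, $q/(d+1)$, and hence slower mixing.

## V. Conclusion

For identical nodes that average what they receive on regular networks, with locally independent errors, correlation across receivers costs a bounded factor in small-step MSD when $p<1/2$. For every $p\in(1/2,1)$, it can cost a power of $N$ at bounded degree. Moving the weight of lost packets to the receiver removes this threshold.

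The networks of Section III are extremal examples with large degree and a small guaranteed exponent $\beta$, and we do not claim that common access protocols produce such correlations. The exact value of $F^*(p)$ for $p<1/2$ and the threshold at a given degree remain open.

## Appendix A: Derivation of (3) and (4)

Consider the Markov chain on pairs of nodes that moves from $(k,l)$ to $(k',l')$ with probability $E[a_{kk'}a_{ll'}]$. The diagonal of $A$ is positive, so either coordinate can stay in place while the other follows any transition of $\bar A$. The chain is thus irreducible and aperiodic, and its stationary law is the unique solution of (3). This law is the limit of the iterates of $X\mapsto E[A^TXA]$ from $\mathbf 1\mathbf 1^T/N^2$, so $\Sigma\succeq0$. Its marginals are uniform, so $N\Sigma$ is symmetric and stochastic, and $N\Sigma\preceq I$.

The matrix $\hat G=G/\mathrm{MSD}^{\rm nc}$ satisfies $\hat G=(1-\eta_0)I+\eta\circ E[A\hat GA^T]$. Its entries lie in $[0,1]$, because $0\le\eta_{kl}\le\eta_0$. Every limit point of $\hat G$ as $\epsilon\to0$ is harmonic for the pair chain, and so has equal entries. Pairing the equation with $\Sigma$ gives

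$$
\sum_{k,l}\Sigma_{kl}\frac{1-\eta_{kl}}{1-\eta_0}E[A\hat GA^T]_{kl}=\operatorname{tr}\Sigma .
$$

Each ratio tends to one. The common entry is therefore $\operatorname{tr}\Sigma$, which proves the limit in (4).

For the inequality, use $\eta_{kl}\ge\lambda$, then $I\succeq N\Sigma$, and then (3):

$$
\operatorname{tr}G\ge c_v\sum_{t\ge0}\lambda^tE\operatorname{tr}\big[(A_1\cdots A_t)^T(A_1\cdots A_t)\big]\ge\frac{c_vF}{1-\lambda}=(1-\omega)F\,\mathrm{MSD}^{\rm nc}.
$$

## Appendix B: Derivation of (15)

The diagonal entries of $P$ are at least $m\bar a$, so $I+P\succeq2m\bar aI$. Thus

$$
2m\bar a^2\,\mathcal D(f)\le f^T(I-P^2)f\le2\bar a\,\mathcal D(f).\tag{20}
$$

We also have

$$
\sum_{t\ge0}\mathcal D(P^tf)=O(\|f\|^2),\qquad \mathcal D(P^tf)=O(\|f\|^2/t),\qquad \|P^tf-f\|^2\le2t\bar a\,\mathcal D(f).\tag{21}
$$

The first bound follows by telescoping (20). The second holds because $\mathcal D(P^tf)$ is nonincreasing in $t$. The third follows from $(1-x^t)^2\le2t(1-x)$ on $[-1,1]$.

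For a set $W$ of nodes, let $f_W$ be the mean of $f$ on $W$. Let $\mathcal D_W$ be the part of $\mathcal D(f)$ due to links inside $W$. We show that every cluster $C$ of level $j$ and every unit $U$ of $C$ satisfy

$$
\sum_C(f-f_C)^2=O(\ell_j^2)\,\mathcal D_C,\qquad \sum_U(f-f_U)^2=O(\ell_j^2/S)\,\mathcal D_U.\tag{22}
$$

Let $W$ be a box in a zone, including both layers, with sides at most $\ell$. The usual Poincaré inequality for a grid gives

$$
\sum_W(f-f_W)^2=O(\ell^2)\,\mathcal D_W,\tag{23}
$$

since $(x,0)$ is adjacent to $(x,1)$ and is joined to $(x+e_i,0)$ through $(x+e_i,1)$.

Now let $W$ be a cube whose side is a power of two, and consider the nested cubes of sides $1,2,4,\dots$ at its lowest corner. By (23), the means over the cubes of sides $2^k$ and $2^{k+1}$ differ by $O(2^{k(2-D)/2})\sqrt{\mathcal D_W}$. This is summable because $D\ge4$. So the value of $f$ at either node of that corner differs from $f_W$ by $O(\sqrt{\mathcal D_W})$.

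Let $C'$ be a child in $U$, with top zone $Z'$, attached to the cube $Y$. Tile $Z'$ and $Y$ by cubes of side $s_{j-1}$. The $V_{j-1}/(S\ell_{j-1}^2)$ connecting links match the corners of the tiles of $Z'$ with those of $Y$. Averaging the corner estimate over these links and applying Cauchy–Schwarz gives

$$
|C'|(f_{Z'}-f_Y)^2=O(S\ell_{j-1}^2)\,\mathcal D_U=O(\ell_j^2/S)\,\mathcal D_U.\tag{24}
$$

Let $\gamma_j$ be the least constant for which $\sum_C(f-f_Z)^2\le\gamma_j\mathcal D_C$ holds for all $f$, where $Z$ is the top zone of $C$. Let $W$ be the block of $U$. From (23) and (24),

$$
\sum_U(f-f_W)^2\le\big(2\gamma_{j-1}+O(\ell_j^2/S)\big)\mathcal D_U.\tag{25}
$$

Summing over the units of $C$, we also have

$$
\sum_{\text{units}}|U|(f_W-f_Z)^2\le r\sum_Z(f-f_Z)^2=O(\ell_j^2)\,\mathcal D_Z .
$$

Hence $\gamma_j\le4\gamma_{j-1}+O(\ell_j^2)$, with $\gamma_0=O(\ell_0^2)$. Since $\ell_j^2/\ell_{j-1}^2=S^2\ge8$, we get $\gamma_j=O(\ell_j^2)$ uniformly in $j$. With (25), this proves (22).

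To obtain (15), write

$$
I_jP^{t_j}-\Pi_j=(I_j-\Pi_j)P^{t_j}+\Pi_j(P^{t_j}-I).
$$

By (22) and (21), the first term has squared norm $O(\ell_j^2/t_j)=O(S^{-1/4})$. Links leave a cluster only at the ports of its top zone, so $\mathcal D(g)\le\|g\|^2/(S\ell_j^2)$ for $g$ in the range of $\Pi_j$. By (21), the transpose of the second term has squared norm $O(t_j/(S\ell_j^2))=O(S^{-3/4})$.

## Appendix C: Derivation of (16)

Let $C$ be the cluster with top zone $Z$. Write $\ell=\ell_j$, $V=V_j$ and $\|z\|_*^2=\sum_{t<t_j}\|P^tz\|^2$.

By Cauchy–Schwarz, the first term of (13) has absolute value at most $\sqrt{V\mathcal D(f)}$. The second has absolute value at most

$$
\theta\sqrt{(d-1)V\mathcal D(f)}\le m^{-1}\sqrt{V\mathcal D(f)}.\tag{26}
$$

*Size of the fluctuation.* Let $f$ equal $h(x_i)$ on $Z$, equal $h(y_i)$ on the child attached to the cube with corner $y$, and vanish outside $C$. The type-$i$ links of $Z$ contribute $V$ to $\mathcal D(f)$. The links to the children contribute at most $V/S$, and so do the links leaving $C$. No other link contributes. Thus

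$$
\mathcal D(f)\le(1+2/S)V,\qquad\|f\|^2=O(V\ell^2),\qquad b^Tf\ge(1-1/m-o(1))V .
$$

By (21), $|b^TP^{2t_j}f|\le2\sqrt{V\mathcal D(P^{2t_j}f)}=o(V)$. By Cauchy–Schwarz and (20),

$$
b^T(I-P^{2t_j})f=\sum_{t<t_j}(P^tb)^TP^t(I-P^2)f\le\|b\|_*\sqrt{f^T(I-P^2)f}\le\|b\|_*\sqrt{2\bar a\,\mathcal D(f)} .
$$

Consequently,

$$
\|b\|_*\ge(1-1/m-o(1))\sqrt{V/(2\bar a)}.\tag{27}
$$

*Separation of a slowly varying part.* Let $\tilde s$ be the cyclic moving average of $s$ over $\lfloor\ell/(8m^2)\rfloor$ consecutive points. The function $s$ changes sign twice. Hence $|\tilde s|\le1$, the mean of $(s-\tilde s)^2$ is at most $m^{-2}$, and the increments of $\tilde s$ are $O(1/\ell)$.

Define $b_0(x,1)=\tilde s(x_i-1)-\tilde s(x_i)$ on $Z$, and let $b_0$ vanish at all other nodes. Then $|b_0|\le O(1/\ell)\mathbf 1_Z$. For every vector $f$,

$$
\sum_x\tilde s(x_i)\big[f(x+e_i,1)-f(x,0)\big]=b_0^Tf+\sum_x\tilde s(x_i)\big[f(x,1)-f(x,0)\big].
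$$

The last sum is unchanged if $f(x,1)$ is replaced by $f(x+e_{i'},1)$, for any of the $D$ types $i'\ne i$. Averaging over these types and applying Cauchy–Schwarz bounds it by $m^{-1}\sqrt{V\mathcal D(f)}$. Replacing $s$ by $\tilde s$ in the first term of (13) costs at most the same amount.

Together with (26), this shows that $b_1=b-b_0$ satisfies $|b_1^Tf|\le3m^{-1}\sqrt{V\mathcal D(f)}$. In particular $b_1^T\mathbf 1=0$. Taking the supremum over nonconstant $f$ and using (20),

$$
\|b_1\|_*^2\le\sup_f\frac{(b_1^Tf)^2}{f^T(I-P^2)f}\le\frac{9}{m^3\bar a}\cdot\frac V{2\bar a}.\tag{28}
$$

*Transfer to the children.* Let $Q$ be the orthogonal projection onto the span of the indicators of the units of $C$. We bound $\sum_{t<t_j}\|(I-Q)P^tb_0\|^2$ in two parts.

By (22) and (21), the nodes inside $C$ contribute $O(\ell^2/S)\|b_0\|^2=O(V/S)$. Outside $C$, nonnegativity of $P$ gives $|P^tb_0|\le O(1/\ell)(P^t\mathbf 1_C-\mathbf 1_C)$. Since $\mathcal D(\mathbf 1_C)\le V/(S\ell^2)$, (21) shows that these nodes contribute $O(t_j^2V/(S\ell^4))=O(VS^{-1/2})$. Therefore

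$$
\delta:=\Big(\sum_{t<t_j}\|(I-Q)P^tb\|^2\Big)^{1/2}\le\|b_1\|_*+o(\sqrt V).\tag{29}
$$

The children fill a fraction $1-\zeta_j\ge1/3$ of each unit, so $\|\Pi_{j-1}Qz\|=\sqrt{1-\zeta_j}\,\|Qz\|$ for all $z$. The triangle inequality gives

$$
\Big(\sum_{t<t_j}\|\Pi_{j-1}P^tb\|^2\Big)^{1/2}\ge\sqrt{1-\zeta_j}\,(\|b\|_*-\delta)-\delta\ge\sqrt{1-\zeta_j}\,(\|b\|_*-3\delta).
$$

Use (27)–(29) and $|Z|=2V$. For large $m$ and then large $S$, the left side of (16) is at least

$$
(1-\zeta_j)\,|Z|\;\frac{Dc^2}{4\bar a}\Big(1-\frac1m-\frac9{\sqrt{m^3\bar a}}-o(1)\Big)^2 .
$$

As $m\to\infty$, we have $m^3\bar a\to\infty$ and $Dc^2/(4\bar a)\to\kappa_0>\kappa_1$. We can thus choose $m$ independently of $r$, and then $S$ independently of $j$ and $n$, so that (16) holds.
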